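\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The Memory Cost of Regret-optimal Estimation and Control}
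\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many states a filter or controller needs to compete with a clairvoyant noncausal policy in a linear time-varying system with $n$ states and horizon $T$. The regret-optimal filter of Goel and Hassibi has $3n$ states, and their controller stores $n$ states besides those of the plant. We show that filters with fewer than $2n$ states cannot approximate the optimal regret within any finite factor. With $2n+r$ states the best factor that can be guaranteed is $\Theta(\kappa)$, where $\kappa=1+\min\{n/(r+1),\log_2T\}$. For controllers with $r$ internal states it is $\Theta(\kappa^2)$. The constants are absolute, and we assume no stability, controllability or observability. The upper bounds rest on a reduced-order form of Arveson's distance formula: the optimal causal approximation error can be attained to within $\varepsilon$ by a system whose state dimension at each time is $O(1/\varepsilon)$ times the sum of the Hankel singular values at that time.
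\end{abstract}

\section{Introduction}
A basic reason for the success of classical estimation and control is that optimal policies need little memory. In a system with $n$ states, the Kalman filter and the $H_\infty$ filter summarize the past in $n$ numbers. The full-information $H_2$ and $H_\infty$ controllers store nothing at all, since they act on the current state and disturbance.

Goel and Hassibi \cite{GH} proposed a different design criterion. They compare a causal policy with a clairvoyant noncausal one and minimize the worst-case ratio of the excess cost (the regret) to the energy of the disturbances. They solve this problem exactly, but the solutions are larger than the classical ones. Their filter has $3n$ states, and their controller runs an $n$-dimensional system alongside the plant.

It is not clear from the derivation whether these states are essential. They might account for the whole advantage of regret-optimal design, or only for the last few percent. In this paper we ask: how closely can a policy with a given number of states approach the optimal regret? The question includes that of how much regret-optimal design can gain over the Kalman filter and the $H_2$ controller. We answer it, up to absolute constants, for every number of states and every horizon. The answers for estimation and for control turn out to be quite different.

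\subsection{Contributions of this paper}
Throughout, let
\begin{equation}\label{kappa}
\kappa=\kappa(n,r,T)=1+\min\Big\{\frac{n}{r+1},\ \log_2T\Big\}.
\end{equation}
We obtain two main results, Theorems \ref{est-thm} and \ref{ctrl-thm}. They determine the supremum, over all systems with $n$ states and horizon $T$, of the least regret attainable with a given memory divided by the optimal regret:
\begin{center}
\begin{tabular}{l|c}
Policy & Worst-case ratio to the optimal regret\\ \hline
Filter with fewer than $2n$ states & $\infty$\\
Filter with $2n+r$ states & $\Theta(\kappa)$\\
Controller with $r$ internal states & $\Theta(\kappa^2)$
\end{tabular}
\end{center}
Estimation thus has an exact threshold. With $2n-1$ states no guarantee is possible, even for $T=6$. In particular, no retuning of the Kalman or $H_\infty$ filter can replace the regret-optimal filter. With $2n$ states the factor drops to at most $6n+4$, and with $2.01n$ states it is an absolute constant. Control has no threshold. The $H_2$ controller is within a factor $4n^2$, and $0.01n$ internal states give an absolute constant.

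The main tool is Theorem \ref{approx-thm}, a general result on approximating an operator by a causal system with few states. For estimation we also give a new reduction to a full-information game. It exploits the fact that the smoother's revisions and the smoother's errors propagate into the past through the same $n$-dimensional subspace. This is what produces the threshold $2n$, and $\kappa$ in place of $\kappa^2$.

\subsection{Related work}
In the time-invariant setting, regret-optimal filtering and control were reduced to Nehari problems in \cite{SH,SGLH}. Our reduction for control is the finite-horizon form of the one in \cite{SGLH}, and our starting point for estimation is the change of variables in \cite{GH}. The criterion has since been studied with partial observations \cite{HSH}, preview \cite{LS}, distributed information \cite{MMFF} and finite state spaces \cite{PS}. To our knowledge, none of this work bounds the regret of the best policy of a prescribed order.

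The closest results come from model reduction. For time-invariant systems, Enns \cite{Enns} and Glover \cite{Glover} bound the error of an order-$r$ model by twice the sum of the discarded Hankel singular values. When all $n$ singular values are comparable this gives $n-r$, whereas we need $n/r$. For scalar time-invariant systems the rate $1/r$ follows from Pekarskii's theorem on uniform rational approximation \cite{Pek} and the description of nuclear Hankel operators \cite{Peller,CR}. Theorem \ref{approx-thm} is a time-varying, multivariable counterpart of that result, proved without complex analysis. For time-varying systems, Dewilde and van der Veen \cite{DV} solved the approximation problem in the weaker Hankel norm. The operator-norm bounds for balanced truncation in \cite{LB,SR} depend on how the singular values vary over time.

\section{Preliminaries}
Time runs over $t=0,\ldots,T-1$, and $x_t\in\mathbb R^n$ with $x_0=0$. In the estimation setting,
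\[
x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+v_t,\qquad s_t=L_tx_t,
\]
where $u,v$ are disturbances. A filter computes $\hat s_t$ from $y_0,\ldots,y_t$ and pays $\|\hat s-s\|^2$. In operator form, $y=\cH u+v$ and $s=\cL u$.

In the control setting,
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t .
\]
A controller computes $u_t$ from $w_0,\ldots,w_t$ and pays $\sum_t(x_t^\top Q_tx_t+\|u_t\|^2)$ with $Q_t\succeq0$. A positive definite control weight can be absorbed into $B_{u,t}$. In operator form the cost is $\|\cF u+\cG w\|^2+\|u\|^2$.

All system matrices are known and are otherwise arbitrary. Input and output dimensions may vary with $t$ and may be zero; padding them to a constant size changes none of the quantities below. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_1$ for the sum of the singular values. We use the \emph{pinching inequality}: if submatrices of $X$ have pairwise disjoint rows and pairwise disjoint columns, their norms $\|\cdot\|_1$ sum to at most $\|X\|_1$.

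\subsection{Causal operators and Hankel blocks}
An operator is a $T\times T$ block matrix, and it is causal if it is block lower triangular. We write $\cX=\cX_++\cX_-$, where $\cX_+$ is causal and $\cX_-$ is strictly upper triangular (strictly anticausal). For $1\le t\le T-1$, the \emph{cut} $t$ separates the past $\{0,\ldots,t-1\}$ from the future $\{t,\ldots,T-1\}$. The Hankel blocks at this cut are
\[
\lo_t(\cX)=(\cX_{ij})_{i\ge t,\,j<t},\qquad \up_t(\cX)=(\cX_{ij})_{i<t,\,j\ge t}.
\]
We put $h(\cX)=\max_t\|\up_t(\cX)\|$. We need two classical results.

\begin{theorem}[Time-varying realization, see \cite{DV}]\label{real-thm}
A causal operator $\cX$ has a state-space realization with zero initial state and $k_t$ states at time $t$ if and only if $\rank\lo_t(\cX)\le k_t$ for all $t$.
\end{theorem}

\begin{theorem}[Arveson's distance formula \cite{Arv}]\label{arv-thm}
The minimum of $\|\cX-\cQ\|$ over causal $\cQ$ is $h(\cX)$.
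\end{theorem}

We call $\max_t\rank\lo_t(\cX)$ the \emph{order} of a causal operator. Upper bounds on ranks are preserved under limits.

\subsection{The noncausal benchmarks}
As in \cite{GH}, the noncausal estimator (the smoother) is $\hat s_{nc}=\cK_{nc}y$, where
\[
\cK_{nc}=\cL\cH^*(I+\cH\cH^*)^{-1}=\cL(I+\cH^*\cH)^{-1}\cH^*.
\]
It is the conditional mean of $s$ given $y$ when $(u,v)$ is standard Gaussian. The noncausal controller minimizes the cost for each $w$. It is $u=\cK_{nc}w$, where now $\cK_{nc}=-(I+\cF^*\cF)^{-1}\cF^*\cG$.

\subsection{Regret with limited memory}
The regret of a policy is its cost minus the cost of the noncausal benchmark. For a causal linear policy $\cK$, let $\gamma^2(\cK)$ be the supremum of the regret divided by the disturbance energy. The energy is $\|u\|^2+\|v\|^2$ in estimation and $\|w\|^2$ in control. The minimum of $\gamma^2(\cK)$ is the optimal regret $\gamma_{opt}^2$ of \cite{GH}.

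\begin{problem}[Estimation with $d$ states]
Let $\gamma_d^2$ be the infimum of $\gamma^2(\cK)$ over filters of order at most $d$. Determine $\mathsf E(n,d,T)=\sup\gamma_d^2/\gamma_{opt}^2$, the supremum being over all systems with $n$ states, horizon $T$ and $\gamma_{opt}>0$.
\end{problem}

A controller has $r$ \emph{internal states} if $u_t$ and $\xi_{t+1}$ are time-varying linear functions of $(x_t,w_t,\xi_t)$, where $\xi_t\in\mathbb R^r$ and $\xi_0=0$. The plant state is available free of charge.

\begin{problem}[Control with $r$ internal states]
Let $\gamma_r^2$ be the infimum of $\gamma^2(\cK)$ over controllers with $r$ internal states. Determine $\mathsf C(n,r,T)=\sup\gamma_r^2/\gamma_{opt}^2$, the supremum being over all systems with $n$ states, horizon $T$ and $\gamma_{opt}>0$.
\end{problem}

Allowing differentiable nonlinear state-space policies changes neither problem. Such a policy, if its regret ratio is finite, has zero output on zero input. Its linearization along that trajectory has the same number of states and no larger regret ratio.

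\section{Causal approximation with few states}
Theorem \ref{arv-thm} says nothing about the order of the approximant. Our first tool gives a bound in terms of rank. It is a coordinate-free form of the classical fact that state feedback suffices in full-information $H_\infty$ control (see \cite{HSK}).

\begin{lemma}\label{game-lem}
Let $\Phi(q,b)$ be a quadratic form in two signals such that $\Phi(q,0)$ is positive definite. Suppose that the block of its matrix coupling $(q,b)_{<t}$ to $(q,b)_{\ge t}$ has rank at most $k_t$. If some causal $\cQ$ satisfies $\Phi(\cQ b,b)\le0$ for all $b$, then there is such a $\cQ$ with $\rank\lo_t(\cQ)\le k_t$ for all $t$.
\end{lemma}

The central step is to replace rank by size, so that a small singular value costs only a fraction of a state.

\begin{theorem}\label{approx-thm}
Let $\cX$ be any operator and let $\nu_t=\|\lo_t(\cX)\|_1+\|\up_t(\cX)\|_1$. For every $\varepsilon>0$ there is a causal $\cQ$ such that
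\[
\|\cX-\cQ\|\le h(\cX)+\varepsilon,\qquad \rank\lo_t(\cQ)\le\frac{4000\,\nu_t}{\varepsilon}\quad\text{for all }t.
\]
\end{theorem}

\begin{corollary}\label{approx-cor}
Let $\cN$ be strictly anticausal with $\rank\up_t(\cN)\le n$ for all $t$. For each $r\ge0$ there is a causal $\cQ$ of order at most $r$ with $\|\cN-\cQ\|\le4001\,\kappa\,h(\cN)$.
\end{corollary}

For the converse we use the following estimate. It is the time-varying form of the bound in \cite{Enns,Glover}. With one state it is the weighted Hardy inequality \cite{Muck}.

\begin{lemma}\label{sum-lem}
If $\cX$ is strictly causal, then $\|\cX\|\le2\max_t\|\lo_t(\cX)\|_1$.
\end{lemma}

The hard instances are built from $k$ modes with different time scales. For $k\ge1$ put $\ell=2^{k+2}$ and
\begin{equation}\label{modes}
a_l=1-2^{-l},\qquad g_j=\sum_{l=1}^k(1-a_l^2)a_l^{\,j}.
\end{equation}
Let $\Gamma$ be the strictly upper triangular $\ell\times\ell$ matrix with $\Gamma_{ij}=g_{j-i}$ for $0\le i<j<\ell$.

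\begin{theorem}\label{hard-thm}
We have $h(\Gamma)\le11$. On the other hand, if $\cZ_-=\pm\Gamma\otimes I_m$ and $\rank\lo_t(\cZ)\le r'$ for all $t$, then $\|\cZ\|\ge k/(5+10r'/m)$.
\end{theorem}

The results of this section are proved in the Appendix.

\section{Regret-optimal estimation with limited memory}\label{est-sec}
Let $b=\Delta^{-1}y$ be the normalized innovations of the Kalman filter. Thus $\Delta$ and $\Delta^{-1}$ are causal and $\Delta\Delta^*=I+\cH\cH^*$. Put
\[
a=(I+\cH^*\cH)^{-1/2}(u-\cH^*v),\qquad \cJ=\cL(I+\cH^*\cH)^{-1/2}.
\]
The map $(u,v)\mapsto(a,b)$ is orthogonal, and $s-\hat s_{nc}=\cJ a$. For a filter $\cK$ let $\cE=(\cK-\cK_{nc})\Delta$. Its regret is $\|\cE b\|^2-2\langle\cJ a,\cE b\rangle$, and therefore
\begin{equation}\label{two-norms}
\max\{\|\cE\|^2,\ \|\cJ^*\cE\|\}\ \le\ \gamma^2(\cK)\ \le\ \|\cE\|^2+\|\cJ^*\cE\|.
\end{equation}
The Kalman estimate is $(\cK_{nc}\Delta)_+b$. Every filter can be written as
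\begin{equation}\label{youla}
\hat s=(\cK_{nc}\Delta)_+b+\cQ b,\qquad\text{so that}\qquad \cE=\cQ-\cN,\quad \cN=(\cK_{nc}\Delta)_-,
\end{equation}
with $\cQ$ causal. The same $n$ states produce both $b$ and the Kalman estimate \cite{KSH}. Hence the order of the filter is at most $n$ plus the order of $\cQ$.

The term $\|\cJ^*\cE\|$ explains the threshold. A good filter may deviate from the smoother, but its deviations must nearly cancel along directions in which the smoother's own error is large. When new data reveal that an earlier estimate was too low, the filter may have to make a later estimate too high on purpose. The corrections still to be made form an $n$-dimensional vector, which must be stored in addition to the state estimate. We show that this vector also suffices to keep $\|\cE\|$ small. Further states are needed only for an anticausal remainder inside $\|\cJ^*\cE\|$, and this term enters the regret linearly.

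\begin{theorem}\label{est-thm}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge1$ and $T\ge6$.
\begin{enumerate}
\item If $d<2n$, then $\mathsf E(n,d,T)=\infty$.
\item For every $r\ge0$, we have $c\,\kappa\le\mathsf E(n,2n+r,T)\le C\kappa$.
\end{enumerate}
Moreover, $\mathsf E(n,2n,T)\le6n+4$.
\end{theorem}
\noindent\textit{Proof.} See the Appendix.

\section{Regret-optimal control with limited memory}\label{ctrl-sec}
Define the usual Riccati recursion by $P_T=0$ and
\[
H_t=I+B_{u,t}^\top P_{t+1}B_{u,t},\qquad
\bar A_t=A_t-B_{u,t}H_t^{-1}B_{u,t}^\top P_{t+1}A_t,\qquad
P_t=Q_t+A_t^\top P_{t+1}\bar A_t .
\]
Write the control as the $H_2$ action plus a correction:
\begin{equation}\label{ctrl-form}
u_t=-H_t^{-1}B_{u,t}^\top P_{t+1}(A_tx_t+B_{w,t}w_t)+H_t^{-1/2}q_t .
\end{equation}
For fixed $w$, the optimal cost-to-go is $x^\top P_tx+2\lambda_t^\top x$ plus a constant, where
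\[
\lambda_T=0,\qquad \lambda_t=\bar A_t^\top(\lambda_{t+1}+P_{t+1}B_{w,t}w_t).
\]
Completing the square at each step shows that the regret equals
\begin{equation}\label{ctrl-regret}
\|q-\cN w\|^2,\qquad (\cN w)_t=-H_t^{-1/2}B_{u,t}^\top\lambda_{t+1}.
\end{equation}
The operator $\cN$ is strictly anticausal. The block $\up_t(\cN)$ factors through $\lambda_t$, so its rank is at most $n$. Causal linear controllers correspond to causal maps $q=\cQ w$, and Theorem \ref{arv-thm} gives $\gamma_{opt}=h(\cN)$. If $\cQ$ has order $r$, then (\ref{ctrl-form}) has $r$ internal states.

A general controller can do more than this, because it can use the plant itself as memory. In the lower bound we prevent this by adding a disturbance channel that erases the plant state at negligible cost.

\begin{theorem}\label{ctrl-thm}
There are absolute constants $c,C>0$ such that, for all $n\ge1$, $r\ge0$ and $T\ge6$,
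\[
c\,\kappa^2\le\mathsf C(n,r,T)\le C\kappa^2 .
\]
In every system the $H_2$ controller has $\gamma^2\le4n^2\gamma_{opt}^2$. In every system and for every $\varepsilon>0$, some controller with at most $4000\|\up_t(\cN)\|_1/\varepsilon$ internal states at time $t$ has regret at most $(\gamma_{opt}+\varepsilon)^2\|w\|^2$.
\end{theorem}
\noindent\textit{Proof.} See the Appendix.

\medskip
The last assertion does not involve $n$ or $T$. A large plant admits a small, nearly regret-optimal controller whenever the Hankel singular values of $\cN$ decay quickly.

\section{Conclusion}
We have determined the tradeoff between memory and regret in time-varying estimation and control, up to absolute constants. Of the $3n$ states of the regret-optimal filter, $2n$ are needed for any guarantee at all. The last $n$ can be traded for regret, as can the $n$ internal states of the regret-optimal controller. The loss is linear in $\kappa$ for the filter and quadratic for the controller.

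Several questions remain. The constant in Theorem \ref{approx-thm} is large, and we have not tried to optimize it. Its proof uses a convex program over the whole horizon, so it does not give a design procedure that runs in time linear in $T$. Our policies may be time-varying even when the plant is not. Finally, it would be interesting to find the memory threshold for measurement-feedback control, where the effects described here should interact.

\section{Appendix}

\subsection{Proof of Lemma \ref{game-lem}}
We may assume that the given $\cQ$ satisfies $\Phi(\cQ b,b)<0$ for $b\ne0$. Otherwise we treat $\Phi-\eta\|b\|^2$ and let $\eta\downarrow0$. The resulting operators stay bounded because $\Phi(q,0)$ is positive definite, and any limit point has the required properties.

Starting from $\Phi_T=\Phi$, define
\[
\Psi_t=\min_{q_t}\Phi_{t+1},\qquad \Phi_t=\max_{b_t}\Psi_t .
\]
We claim that $\Phi_t$ is a well-defined quadratic form in $(q,b)_{<t}$, that it is positive definite in $q$ at $b=0$, and that it is negative when $q=\cQ b$ and $b_{<t}\neq0$. Assume this for $t+1$. The minimum over $q_t$ is then unique. The form $\Psi_t$ is positive definite in $q_{<t}$ at $b=0$, and it is negative when $q=\cQ b$ and $b_{\le t}\ne0$. Taking $b_{<t}=0$ shows that $\Psi_t$ is strictly concave in $b_t$. So the maximum is attained, and the claim follows for $t$.

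Let $\cQ'$ be the causal linear policy that plays the minimizing $q_t$ at each time. Along its trajectories $\Phi=\Phi_T\le\cdots\le\Phi_0=0$. Fix $t$ and consider inputs $b$ supported in the past. Those for which $(\cQ'b,b)_{<t}$ lies in the kernel of the coupling block form a subspace of codimension at most $k_t$. With such a past, $\Phi$ as a function of the future variables differs only by a constant from $\Phi$ with zero past. The policy therefore continues as it would from zero past, and it outputs zero. Hence $\rank\lo_t(\cQ')\le k_t$. $\blacksquare$

\subsection{Proof of Theorem \ref{approx-thm} and Corollary \ref{approx-cor}}
The block diagonal of $\cX$ can be copied into $\cQ$, so assume that it is zero. An interval of times \emph{crosses} the cut $t$ if it contains $t-1$ and $t$. We consider decompositions $\cX=\sum_I\cX_I$, where $I$ ranges over intervals with at least two points and $\cX_I$ is supported on $I\times I$. The \emph{load} at $t$ is the sum of $\|\cX_I\|_1$ over the intervals crossing $t$. A family of intervals is \emph{laminar} if any two of them are nested or disjoint.

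\medskip\noindent\textbf{Step 1: there is a decomposition with load at most $6\nu_t$ at every cut.}
This is an analogue of the atomic decomposition in \cite{CR}. By treating the two triangular parts separately and transposing, we may assume that $\cX$ is strictly causal. The vectors that dominate the load vector of some decomposition form a closed convex set, which is also closed upwards. By the separation theorem it suffices to find, for each $\mu\ge0$, a decomposition with
\begin{equation}\label{dual-goal}
\sum_I\mu(I)\|\cX_I\|_1\le6\sum_t\mu_t\nu_t,\qquad \mu(I)=\sum_{t\text{ crossed by }I}\mu_t .
\end{equation}
Loads are nonnegative, so strict separation survives a small increase of $\mu$. We may therefore take all $\mu_t>0$.

Place time $j$ at the position $p_j=\mu_1+\cdots+\mu_j$. For $a\in(p_0,p_{T-1})$ and $\rho>0$, let $\cX^{a,\rho}$ retain the blocks $\cX_{ij}$ for which both $p_i-a$ and $a-p_j$ lie in $[\rho,4\rho)$. For each $i>j$, the pairs $(a,\rho)$ retaining $\cX_{ij}$ have mass
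\[
c_0=\int_0^1\max\Big\{0,\ \frac4{\max(x,1-x)}-\frac1{\min(x,1-x)}\Big\}\,dx=8\ln\tfrac85-2\ln\tfrac52>1.9
\]
under the scale-invariant measure $da\,d\rho/\rho^2$. Thus $\cX=c_0^{-1}\iint\cX^{a,\rho}\,da\,d\rho/\rho^2$. Group this integral according to the interval $I=\{j:|p_j-a|<4\rho\}$, which has $\mu(I)\le8\rho$.

If $a\in(p_{t-1},p_t)$, the matrices $\cX^{a,4^l\rho}$ with $l\in\mathbb Z$ are submatrices of $\lo_t(\cX)$ with disjoint rows and disjoint columns. By pinching, $\int_0^\infty\|\cX^{a,\rho}\|_1\,d\rho/\rho\le\nu_t\ln4$. The left side of (\ref{dual-goal}) is therefore at most $(8\ln4/c_0)\sum_t\mu_t\nu_t$, and $8\ln4/c_0<6$.

\medskip\noindent\textbf{Step 2: $\cX$ is a sum of two operators, each having a laminar decomposition with load at most $25\nu_t$.}
Split each nonzero $\cX_I$ into $\lceil\|\cX_I\|_1/\delta\rceil$ equal pieces, so that each piece has $\|\cdot\|_1\le\delta$. This gives a multiset of intervals. Let $m_t$ be the number crossing $t$. For small $\delta$ we have $\delta m_t\le6.25\,\nu_t$ for all $t$. We enlarge these intervals to cells of two grids, as in the shifted dyadic grids of harmonic analysis, except that our grids are adapted to the intervals.

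The intervals are removed in rounds. A cut is \emph{free} in a round if no interval remaining at the start of the round crosses it. We maintain a set of \emph{marked} cuts, initially empty and colored alternately red and blue, such that no remaining interval crosses two marks. The marks divide the other cuts into \emph{gaps}. A round has three stages.
\begin{enumerate}
\item As long as two non-free cuts in one gap can both be marked without an interval crossing two marks, mark them. Since marks are inserted in adjacent pairs, they can be colored so that the alternation is preserved.
\item For each non-free mark, select the interval through it that reaches furthest left and the one that reaches furthest right. In a given gap, consider the non-free cuts that these selections do not cross, if there are any. They share no interval with a mark. So the first and last of them are crossed by a common interval, since otherwise stage 1 would have continued. Select that interval too. It crosses no mark.
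\item Cutting the time axis at the red marks and the free cuts gives the \emph{red cells}. Blue cells are defined in the same way. A selected interval crosses no free cut and at most one mark, so it lies in a red cell or a blue cell. Assign it to such a cell and remove it.
\end{enumerate}
Every non-free cut is crossed by a selected interval, so the cut $t$ is non-free in at most $m_t$ rounds. Only in those rounds does a cell cross $t$. By alternation, a cell crosses at most one mark and meets at most two gaps, so it receives at most four intervals in a round. Marks and free cuts only accumulate, so the cells of one color from all rounds form a laminar family. Regarding each piece as supported on its cell, the load of each color at $t$ is at most $4m_t\delta\le25\nu_t$.

\medskip\noindent\textbf{Step 3: laminar decompositions can be compressed.}
We claim that if $\cX'$ has a laminar decomposition with loads $\Lambda_t$, then for each $\theta>0$ there is an operator $\cY'$ with
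\begin{equation}\label{laminar}
\|\cX'-\cY'\|\le\theta,\qquad \rank\lo_t(\cY'),\ \rank\up_t(\cY')\le10\Lambda_t/\theta .
\end{equation}
By scaling, take $\theta=1$. Using singular value decompositions and splitting large terms, write $\cX'=\sum_\alpha z_\alpha w_\alpha^\top$. Here $z_\alpha,w_\alpha$ are supported on an interval $I_\alpha$ of the family, $\|z_\alpha\|^2=\|w_\alpha\|^2=\sigma_\alpha\le1/10$, and the $\sigma_\alpha$ with $I_\alpha$ crossing $t$ sum to $\Lambda_t$. Arrange the terms in a forest by inclusion, putting terms with equal intervals in a chain. The roots have disjoint intervals, as do the children of any node. The nodes crossing a given cut form a path from a root.

We shall construct orthogonal projections $E_\alpha$, supported on $I_\alpha\times I_\alpha$, with two properties:
\begin{enumerate}
\item[(a)] Along any path from a root, $\sum\rank E_\alpha\le5\sum\sigma_\alpha$.
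\item[(b)] The vectors $\tilde w_\alpha=(I-E_{\mathrm{root}})\cdots(I-E_\alpha)w_\alpha$, with the product taken along the path to $\alpha$, satisfy $\sum_\alpha\tilde w_\alpha\tilde w_\alpha^\top\preceq I$.
\end{enumerate}
We pass a positive semidefinite matrix down the forest and use its trace as a potential, in the spirit of the barrier method of \cite{BSS}. Node $\alpha$ receives a matrix $M_\alpha\succeq0$ supported on $I_\alpha\times I_\alpha$; a root receives zero. Let $E_\alpha$ be the spectral projection of $M_\alpha$ for the eigenvalues exceeding $1$, and define
\[
M_\alpha'=(I-E_\alpha)M_\alpha,\qquad (I+M_\alpha'')^{-1}=(I+M_\alpha')^{-1}-w_\alpha w_\alpha^\top .
\]
Since $0\preceq M_\alpha'\preceq I$, the Sherman--Morrison formula shows that $M_\alpha''\succeq0$, that it is supported on $I_\alpha\times I_\alpha$, and that
\begin{equation}\label{trace}
\tr M_\alpha''\le\tr M_\alpha'+\frac{4\sigma_\alpha}{1-2\sigma_\alpha}\le\tr M_\alpha-\rank E_\alpha+5\sigma_\alpha .
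\end{equation}
Partition $I_\alpha$ into the intervals of the children and a remainder, with coordinate projections $\Pi_\beta$. Put
\[
\pi_\beta=\frac{\tr(\Pi_\beta M_\alpha''\Pi_\beta)}{\tr M_\alpha''},\qquad M_\beta=\frac{\Pi_\beta M_\alpha''\Pi_\beta}{\pi_\beta},
\]
with $M_\beta=0$ whenever $\Pi_\beta M_\alpha''\Pi_\beta=0$. Child $\beta$ receives $M_\beta$. Since $\tr M_\beta\le\tr M_\alpha''$, summing (\ref{trace}) along a path proves (a).

For (b), let $V(M,x)=x^\top(I+M)^{-1}x$. Given a vector $x$, put $x_\alpha^0=\Pi_\alpha x$ at the roots. Then put $x_\alpha=(I-E_\alpha)x_\alpha^0$, and $x_\beta^0=\Pi_\beta x_\alpha$ for each child $\beta$ of $\alpha$. The Cauchy--Schwarz inequality with weights $\pi_\beta$ gives $M_\alpha''\preceq\sum_\beta M_\beta$, the sum including the remainder. Using that $E_\alpha$ commutes with $M_\alpha$ and that inversion reverses order, we obtain
\[
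V(M_\alpha,x_\alpha^0)\ge V(M_\alpha',x_\alpha)=\langle w_\alpha,x_\alpha\rangle^2+V(M_\alpha'',x_\alpha)\ge\langle w_\alpha,x_\alpha\rangle^2+\sum_{\text{children }\beta}V(M_\beta,x_\beta^0).
\]
Summing over the forest gives $\sum_\alpha\langle w_\alpha,x_\alpha\rangle^2\le\|x\|^2$. Since $\langle w_\alpha,x_\alpha\rangle=\langle\tilde w_\alpha,x\rangle$, this is (b).

Apply the same construction to the $z_\alpha$, obtaining $F_\alpha$ and $\tilde z_\alpha$. Now work upwards from the leaves, setting
\[
S_\alpha=z_\alpha w_\alpha^\top+\sum_{\text{children }\beta}R_\beta,\qquad R_\alpha=(I-F_\alpha)S_\alpha(I-E_\alpha),\qquad \cY'=\sum_\alpha(S_\alpha-R_\alpha).
\]
The sum telescopes to $\cX'-\cY'=\sum_{\text{roots}}R_\alpha=\sum_\alpha\tilde z_\alpha\tilde w_\alpha^\top$, which has norm at most $1$ by (b). Each $S_\alpha-R_\alpha$ is supported on $I_\alpha\times I_\alpha$ and has rank at most $\rank E_\alpha+\rank F_\alpha$. Only the nodes crossing $t$ contribute to the Hankel blocks at $t$. Hence (a) gives (\ref{laminar}).

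\medskip\noindent\textbf{Step 4: restoring causality.}
Steps 2 and 3 give an operator $\cY$ with $\|\cX-\cY\|\le2\theta$ whose two Hankel blocks at $t$ each have rank at most $500\nu_t/\theta$. Also $h(\cY)\le h(\cX)+2\theta$. Consider
\[
\Phi(q,b)=\|q-\cY_-b\|^2-h(\cY)^2\|b\|^2 .
\]
The coupling between a pair $(q,b)$ supported in the past and a pair $(q',b')$ supported in the future is $-\langle q-\cY_-b,\up_t(\cY)b'\rangle$. Its rank is at most $\rank\up_t(\cY)$. By Theorem \ref{arv-thm} and Lemma \ref{game-lem}, there is a causal $\cQ_1$ with $\|\cY_--\cQ_1\|\le h(\cY)$ and $\rank\lo_t(\cQ_1)\le500\nu_t/\theta$. Then $\cQ=\cY_++\cQ_1$ satisfies $\|\cX-\cQ\|\le h(\cX)+4\theta$ and $\rank\lo_t(\cQ)\le1000\nu_t/\theta$. Taking $\theta=\varepsilon/4$ proves the theorem.

\medskip
For the corollary we may assume $h(\cN)>0$, and we have $\nu_t\le nh(\cN)$. If $n/(r+1)\le\log_2T$, take $\varepsilon=4001\,nh(\cN)/(r+1)$. The order is then less than $r+1$. Otherwise take $\cQ=0$. Repeated bisection of the time axis writes $\cN$ as a sum of $\lceil\log_2T\rceil$ operators, each a direct sum of submatrices of Hankel blocks. So $\|\cN\|\le\lceil\log_2T\rceil h(\cN)\le\kappa h(\cN)$. $\blacksquare$

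\subsection{Proof of Lemma \ref{sum-lem} and Theorem \ref{hard-thm}}
Let $z,w$ be unit vectors. Partition $[0,1)$ into consecutive intervals $Z_0,Z_1,\ldots$ of lengths $\|z_i\|^2$, and also into consecutive intervals $W_0,W_1,\ldots$ of lengths $\|w_j\|^2$. For $c\in[0,2]$ define a block matrix by
\[
R^c_{ij}=\frac{|W_j\cap(c-Z_i)|}{\|z_i\|\,\|w_j\|}\cdot\frac{z_iw_j^\top}{\|z_i\|\,\|w_j\|},
\]
with $R^c_{ij}=0$ if $z_i$ or $w_j$ vanishes. The scalar factors are the inner products between two orthonormal systems in $L^2(\mathbb R)$, so $\|R^c\|\le1$. Moreover $\int_0^2R^c\,dc=zw^\top$.

Fix $c$, and suppose that $R^c_{ij}$ and $R^c_{i'j'}$ are nonzero with $i>j$ and $i'>j'$. If $j'\ge i$, then $j'>j$ and $i'>i$. This is impossible, because both $W_j+Z_i$ and $W_{j'}+Z_{i'}$ contain $c$. Hence all nonzero blocks of $R^c$ below the diagonal lie in a single Hankel block. It follows that $|\tr(\cX^*R^c)|\le\max_t\|\lo_t(\cX)\|_1$. Integrating over $c$ bounds $z^\top\cX w$ and proves the lemma.

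We turn to the theorem. Up to the order of its rows, $\up_t(\Gamma)$ is a submatrix of $(g_{i+j})_{i,j\ge0}=\sum_l\phi_l\phi_l^\top$, where $\phi_l=\sqrt{1-a_l^2}\,(a_l^{\,j})_{j\ge0}$ is a unit vector. We have
\[
\langle\phi_l,\phi_{l'}\rangle=\frac{\sqrt{(1-a_l^2)(1-a_{l'}^2)}}{1-a_la_{l'}}\le2\cdot2^{-|l-l'|/2}.
\]
The row sums of the Gram matrix are thus at most $1+4/(\sqrt2-1)<11$, so $h(\Gamma)\le11$.

Next, $\|\Gamma+D\|\ge k/5$ for every diagonal $D$. To see this, test against the indicator vectors of the even rows and the odd columns. Each has squared norm $\ell/2$, and $D$ contributes nothing. All entries of $\Gamma$ are nonnegative, and each of the $\ell/4$ even rows $i<\ell/2$ contributes
\[
\sum_{l=1}^ka_l(1-a_l^{\,\ell-i})\ge\tfrac k2(1-e^{-2})\ge\tfrac{2k}5 .
\]

Let $\bar\cZ$ be the average of the $m$ scalar operators obtained by restricting $\cZ$ to one input coordinate and the same output coordinate. Then $\|\bar\cZ\|\le\|\cZ\|$ and $\bar\cZ_-=\pm\Gamma$. By pinching, $\|\lo_t(\bar\cZ)\|_1\le r'\|\cZ\|/m$. By Lemma \ref{sum-lem}, the strictly causal part of $\bar\cZ$ has norm at most $2r'\|\cZ\|/m$. Subtracting that part gives $k/5\le(1+2r'/m)\|\cZ\|$. $\blacksquare$

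\subsection{Proof of Theorem \ref{est-thm}}
\textbf{Upper bounds.} We use the notation of Section \ref{est-sec}. We first find a causal $\cS$ with $\cS^*\cS=\cJ\cJ^*$, and matrices $\Theta_t$ with $n$ columns, such that
\begin{equation}\label{common}
\operatorname{range}\up_t(\cN)\subseteq\operatorname{range}\Theta_t,\qquad
\operatorname{range}\lo_t(\cS)^*\subseteq\operatorname{range}\Theta_t .
\end{equation}
As an algebraic device, let $(u,v)$ be standard Gaussian. Then $\cK_{nc}\Delta=\cov(s,b)$. The error $\tilde s=s-\hat s_{nc}$ has covariance $\cJ\cJ^*$ and is independent of $y$. Let the entries of $\eta_t$ be an orthonormal basis for the orthogonal complement of $\operatorname{span}(\tilde s_{>t})$ in $\operatorname{span}(\tilde s_{\ge t})$. Then $\cS=\cov(\eta,\tilde s)=\cov(\eta,s)$ is causal and $\cS^*\cS=\cJ\cJ^*$.

Regress $s_{<t}$ on $(x_t,y_{<t})$, writing
\[
s_{<t}=\Theta_tx_t+\Xi_ty_{<t}+\zeta .
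\]
The residual $\zeta$ is independent of $(x_t,y_{<t},u_{\ge t},v_{\ge t})$, and hence of $(y,s_{\ge t})$. So if $\omega$ is a linear function of $(y,s_{\ge t})$ that is uncorrelated with $y_{<t}$, then $\cov(s_{<t},\omega)=\Theta_t\cov(x_t,\omega)$. The choices $\omega=b_{\ge t}$ and $\omega=\eta_{\ge t}$ give (\ref{common}).

Put $\rho=\gamma_{opt}^2$, and let $\cQ_0$ correspond to an optimal filter in (\ref{youla}). Since $\|\cJ^*\cE\|=\|\cS\cE\|$, (\ref{two-norms}) gives
\begin{equation}\label{opt-bounds}
\|\cQ_0-\cN\|^2\le\rho,\qquad\|\cS\cQ_0-\cS\cN\|\le\rho .
\end{equation}
As $\cS\cQ_0$ is causal, $h(\cS\cN)\le\rho$. As $\cS$ is causal, $\up_t(\cS\cN)$ is a left multiple of $\up_t(\cN)$ and has rank at most $n$. Corollary \ref{approx-cor} gives a causal $\cQ_1$ of order at most $r$ with $\|(\cS\cN)_--\cQ_1\|\le\alpha\rho$, where $\alpha=4001\kappa$. By Lemma \ref{sum-lem} applied to the transpose, we may alternatively take $\cQ_1=0$ and $\alpha=2n$. Let $\cW=(\cS\cN)_++\cQ_1$, so that $\cW$ is causal and $\|\cS\cN-\cW\|\le\alpha\rho$. Define
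\[
\Phi(q,b)=\|q-\cN b\|^2+\frac{\|\cS q-\cW b\|^2}{(1+\alpha)\rho}-(2+\alpha)\rho\|b\|^2 .
\]
By (\ref{opt-bounds}), $\Phi(\cQ_0b,b)\le0$ for all $b$.

We claim that the coupling blocks of $\Phi$ have rank at most $n+r$. Let $(q,b)$ be supported in the past of the cut $t$. Then $e=q-\cN b$ is also supported in the past. Impose the conditions
\[
\Theta_t^\top e=0,\qquad\lo_t(\cQ_1)b=0,
\]
which have total rank at most $n+r$. Let $(q',b')$ be supported in the future. The past part of $q'-\cN b'$ lies in the range of $\Theta_t$ by (\ref{common}), so $q'-\cN b'$ is orthogonal to $e$. Next,
\[
\cS q-\cW b=\cS e+(\cS\cN)_-b-\cQ_1b .
\]
Each term on the right is supported in the past, the first by (\ref{common}). On the other hand $\cS q'-\cW b'$ is supported in the future. The coupling therefore vanishes, which proves the claim.

Lemma \ref{game-lem} now gives a causal $\cQ$ of order at most $n+r$ with $\Phi(\cQ b,b)\le0$ for all $b$. Thus
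\[
\|\cQ-\cN\|^2\le(2+\alpha)\rho,\qquad \|\cS(\cQ-\cN)\|\le\|\cS\cQ-\cW\|+\alpha\rho\le(2+2\alpha)\rho .
\]
The filter (\ref{youla}) has order at most $2n+r$, and $\gamma^2\le(4+3\alpha)\rho$ by (\ref{two-norms}). This proves both upper bounds.

\medskip\noindent\textbf{A family of systems.} Both lower bounds use the following construction. The state consists of a vector $\theta\in\mathbb R^p$, loaded by the disturbance at time $0$ and then held constant, and a vector $f_t\in\mathbb R^m$, replaced by a new disturbance at every step. Thus $n=p+m$. Just before the last time, a disturbance $\theta'$ is added to $\theta$. The only measurements and targets are, in order,
\[
\begin{array}{ll}
\text{time }1: & y_1=\delta\beta\,\theta+v_1,\\
\text{time }2: & s_2=\theta/\delta,\\
\text{time }3: & y_3=\delta\theta+v_3,\\
\text{the next $\ell$ times (the middle phase)}: & y_\circ=\delta V^\top\theta+v_\circ,\quad s_\circ=U\theta+f/\delta,\\
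\text{time }\ell+4: & s_A=\theta/\delta,\\
\text{time }\ell+5: & s_B=(\theta+\theta')/\delta .
\end{array}
\]
Here $y_\circ,s_\circ,f$ stack the signals of the middle phase, and $\beta,\delta>0$ are parameters. Longer horizons are obtained by appending times with no measurements or targets.

For part 1 we omit the middle phase, so $m=\ell=0$ and $p=n$. For part 2 we take $p\ge km$ and $\ell=2^{k+2}$. We let $U$ and $V$ have the blocks
\[
U_{il}=\tau^{-1}(1-a_l^2)a_l^{-i}I_m,\qquad V_{lj}=\tau a_l^{\,j}I_m\qquad(0\le i,j<\ell,\ 1\le l\le k),
\]
padded with zeros if $p>km$. Then $(UV)_-=\Gamma\otimes I_m$. We take $\tau>0$ small enough that $\|V\|\le1/2$.

Let $\delta\to0$ with the other parameters fixed, so that $\cH\to0$. Put $z=\beta y_1+y_3+Vy_\circ$. The smoother estimates $\theta$ by $\delta\Sigma z$, where $\Sigma\to I$, and it estimates $f$ and $\theta'$ by zero. So its estimates of $s_2,s_A,s_B$ are all $\Sigma z$, and its estimate of $s_\circ$ is $\delta U\Sigma z$. For a filter $\cK$ let $\cD=\cK-\cK_{nc}$, with block rows $\cD_2,\cD_\circ,\cD_A,\cD_B$. Uniformly in $\cK$, the two norms in (\ref{two-norms}) satisfy $\|\cE\|=(1+o(1))\|\cD\|$ and $\|\cJ^*\cE\|=(1+o(1))\|\cL^*\cD\|$, where
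\begin{equation}\label{LD}
\cL^*\cD=\frac1\delta\begin{bmatrix}\cD_2+\cD_A+\cD_B+\delta U^\top\cD_\circ\\ \cD_\circ\\ \cD_B\end{bmatrix}.
\end{equation}
The three rows correspond to the disturbances $\theta$, $f$ and $\theta'$.

\medskip\noindent\textbf{The optimal regret is bounded.} Take $\cD_2y=-\Sigma(y_3+Vy_\circ)$, $\cD_A=-\cD_2$ and $\cD_B=0$. By Theorems \ref{arv-thm} and \ref{hard-thm}, we can choose $\cD_\circ$, acting on $y_\circ$ only, with strictly anticausal part $-\delta(U\Sigma V)_-$ and norm at most $(11+o(1))\delta$. The resulting filter is causal, since the last two targets follow all measurements. It has $\|\cD\|^2\le5/2+o(1)$ and $\|\cL^*\cD\|\le11+o(1)$. Since the smoother is not causal, for small $\delta$ we have
\begin{equation}\label{fourteen}
0<\gamma_{opt}^2\le14 .
\end{equation}

\medskip\noindent\textbf{Filters with few states.} Fix $R>0$ and set $\beta=\sqrt R+1$. Suppose that along a sequence $\delta\to0$ there are filters of order at most $d$ with $\gamma^2\le R$. By (\ref{two-norms}) and (\ref{LD}), we have $\cD_B\to0$ and $\cD_2+\cD_A\to0$. Along a subsequence, $\cD_2$ converges to an operator of norm at most $\sqrt R$, and $\cD_\circ/\delta$ converges to an operator $[\,\cZ_1\ \cZ_3\ \cZ\,]$ of norm at most $R$.

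Divide the middle-phase outputs of the filters by $\delta$, which does not change their order. In the limit we obtain a causal operator of order at most $d$, given by
\[
\hat s_2=My_1,\qquad \hat s_\circ=Uz+\cZ_1y_1+\cZ_3y_3+\cZ y_\circ,\qquad \hat s_A=2z-My_1,\qquad \hat s_B=z .
\]
Here $\|M-\beta I\|\le\sqrt R$, so $M$ is invertible. The map $(y_1,y_3)\mapsto(\hat s_A,\hat s_B)$ is then invertible, and it is a submatrix of the Hankel block at the cut $4$. Hence $d\ge2p$.

In part 1 this contradicts $d<2n$. So $\gamma_d^2\ge R$ for all small $\delta$. Since $R$ is arbitrary, (\ref{fourteen}) gives $\mathsf E(n,d,T)=\infty$.

For part 2, let $d=2n+r$ and choose
\begin{equation}\label{k-choice}
m=r+1,\qquad k=\min\{\lfloor n/m\rfloor-1,\ \lfloor\log_2T\rfloor-3\}.
\end{equation}
If $k<1$, then $\kappa\le5$ and the trivial bound $\mathsf E\ge1$ suffices. Otherwise $\kappa\le6k$, $p=n-m\ge km$ and $\ell+6\le T$, so the construction applies.

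Causality of the limit gives $\cZ_-=-\Gamma\otimes I_m$. Consider its Hankel block at a cut $t$ inside the middle phase. The rows $\hat s_A,\hat s_B$ have rank $2p$, and they vanish exactly when $y_1=0$ and $y_3=-Vy_\circ$. On this kernel $\hat s_\circ=(\cZ-\cZ_3V)y_\circ$. Therefore
\[
\rank\lo_t(\cZ-\cZ_3V)\le d-2p=2m+r\le3m .
\]
Suppose that such a sequence of filters exists for every small $\tau$. As $\tau\to0$ we have $\cZ_3V\to0$. Any limit point of the operators $\cZ$ then has norm at most $R$, strictly anticausal part $-\Gamma\otimes I_m$, and lower Hankel ranks at most $3m$. Theorem \ref{hard-thm} forces $R\ge k/35$. So for each $R<k/35$ there is a $\tau$ such that $\gamma_d^2\ge R$ for all small $\delta$. With (\ref{fourteen}) this gives $\mathsf E(n,2n+r,T)\ge k/490$. $\blacksquare$

\subsection{Proof of Theorem \ref{ctrl-thm}}
By (\ref{ctrl-regret}), the controller (\ref{ctrl-form}) with $q=\cQ w$ has $\gamma=\|\cQ-\cN\|$, while $\gamma_{opt}=h(\cN)$. Corollary \ref{approx-cor} gives $\mathsf C\le(4001\kappa)^2$. Lemma \ref{sum-lem} gives $\|\cN\|\le2n\gamma_{opt}$, which is the bound for the $H_2$ controller. The last assertion follows from Theorems \ref{real-thm} and \ref{approx-thm}.

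For the lower bound, choose $m$ and $k$ as in (\ref{k-choice}). As before we may assume $k\ge1$. By (\ref{modes}) there are matrices $A,B,C$ with $km$ states such that $CA^jB=g_jI_m$. On the times $0,\ldots,\ell$, consider the plant
\[
x'_{t+1}=Ax'_t+\delta Bu_t+\delta w'_t,\qquad x''_{t+1}=w_t,
\]
with disturbance $(w,w')$ and stage cost $\|Cx'_t+x''_t\|^2+\|u_t\|^2$. It has $(k+1)m\le n$ states. We pad it with zero states, and with further times that have no state cost.

We have $\cF=\delta\cF_0$, where $(\cF_0)_{ij}=g_{i-j-1}I_m$ for $i>j$. Also $\cG=[\,\cG_0\ \ O(\delta)\,]$, where $\cG_0$ is the unit delay. Thus $\cK_{nc}/\delta\to[\,-\cF_0^*\cG_0\ \ 0\,]$ as $\delta\to0$. The operator $\cF_0^*\cG_0$ has blocks $g_{j-i}I_m$ for $i\le j<\ell$ and is zero elsewhere. If $\cK$ is the closed-loop map from $(w,w')$ to $u$, completing the square in the cost gives
\[
\gamma(\cK)=\|(I+\cF^*\cF)^{1/2}(\cK-\cK_{nc})\|=(1+o(1))\|\cK-\cK_{nc}\|.
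\]
By Theorems \ref{arv-thm} and \ref{hard-thm}, $0<\gamma_{opt}\le(11+o(1))\delta$.

Suppose that along a sequence $\delta\to0$ there are controllers with $r$ internal states and $\gamma\le R\delta$. Write $\cK=\delta[\,\cK_1\ \cK_2\,]$. The operators $\cK_1,\cK_2$ are bounded, so we may assume that $\cK_1\to\cK_\infty$.

Fix a cut $t$, and consider disturbances whose only nonzero components are $w_0,\ldots,w_{t-1}$ and $w'_{t-1}$. The conditions $x'_t=0$, $x''_t=0$ and $\xi_t=0$ define a subspace of dimension at least $mt-m-r$. On this subspace, $x'_t=0$ gives
\[
\|w'\|=O(\|u\|)=O(\delta)(\|w\|+\|w'\|),\qquad\text{so}\qquad\|w'\|=O(\delta)\|w\| .
\]
The subspace therefore projects injectively onto a space of past signals $w$ of codimension at most $m+r$. For these disturbances the plant and the controller are both at rest at time $t$, so $u_{\ge t}=0$. Hence
\[
\|\lo_t(\cK_1)w\|=\|\lo_t(\cK_2)w'\|=O(\delta)\|w\| .
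\]
The $(m+r+1)$st singular value of $\lo_t(\cK_1)$ thus tends to zero, and $\rank\lo_t(\cK_\infty)\le m+r\le2m$.

Let $\cZ$ be the restriction of $\cK_\infty+\cF_0^*\cG_0$ to the first $\ell$ times. It has norm at most $R$, strictly anticausal part $\Gamma\otimes I_m$, and lower Hankel ranks at most $2m$. Theorem \ref{hard-thm} gives $R\ge k/25$. Therefore $\liminf_{\delta\to0}\gamma_r/\delta\ge k/25$, and $\mathsf C(n,r,T)\ge(k/275)^2$. Since $\kappa\le6k$, the theorem follows. $\blacksquare$

\end{document}
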